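# Reconstructing the Laplace Spectrum from Point Clouds in High Intrinsic Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how densely a $k$-dimensional manifold of reach $\rho$ must be sampled before its Laplace–Beltrami spectrum can be recovered, when $k$ is not a constant. For arbitrary point clouds the threshold is a sampling radius $\varepsilon$ of order $\rho/\sqrt k$: an $\varepsilon$-sampling determines the eigenvalues up to a factor $\exp(O(k\varepsilon^2/\rho^2))$, and this is sharp. For manifolds whose volume is at most that of a $k$-ball of radius $O(\rho)$, we give an algorithm that works at this threshold. It is not told $k$, and its running time is a fixed polynomial in the number of points and the ambient dimension. For independent uniform samples, the same operator needs far fewer points. The sample complexity is $2^{\Theta(k)}$ for random point clouds and $2^{\Theta(k)}k^{k/2}$ for arbitrary ones.

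## 1 Introduction

The eigenvalues of the Laplace–Beltrami operator describe the bottlenecks of a manifold, the speed of diffusion on it, and the number of smooth features it supports. Many methods of data analysis estimate them from a finite sample. The guarantees for these methods come in two models. In the statistical model, the points are independent draws from a distribution on the manifold. In the geometric model, they are arbitrary, and all we know is that they leave no large hole.

Belkin, Sun and Wang [5] showed that the Laplace operator can be reconstructed in the geometric model, at a cost linear in the ambient dimension $d$. Their algorithm must be given the intrinsic dimension $k$, and $k$ appears in the exponent of its running time. As in later work, the constants in the error bounds depend on $k$. A manifold of data can easily have dimension in the tens, and then this dependence is the dominant issue.

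Two questions therefore remain. How dense must a point cloud be, as a function of $k$? And does anything have to be paid for dropping the statistical assumption? For homology, a sampling radius equal to a fixed fraction of the reach suffices in every dimension, and the two models need about the same number of points [23]. We show that the spectrum behaves differently.

**Prior work.** The operator of [5] converges pointwise at the rate $\varepsilon^{1/5}$. It uses Delaunay triangulations in estimated tangent spaces, which cost $n^{\lceil k/2\rceil}$ for a patch of $n$ points. Volumes of tangential Voronoi cells were used as weights in [21, 22].

Burago, Ivanov and Kurylev [7] proved spectral convergence for arbitrary nets, given geodesic distances and suitable weights. When curvature is bounded through the reach, their hypotheses require $\varepsilon=O(\rho/k^2)$.

For random samples, a long line of work begins with [4]. It includes rates for graph Laplacians [14, 15], bistochastic normalizations [26], weaker curvature assumptions [16], and metric measure spaces [10]. The rates for the Laplace–Beltrami spectrum treat $k$ as fixed, as do the minimax results for manifold estimation in [1].

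The usual analysis meets an obstacle when $k$ grows. On the unit sphere, the kernel $(4\pi t)^{-k/2}e^{-\|x-y\|^2/4t}$ has total mass $1-k(k-2)t/4+\cdots$. Treating curvature as a small perturbation thus requires $t\ll k^{-2}$. The typical edge is then shorter than $k^{-1/2}$, and a graph with such edges needs about $k^{k/2}$ vertices. To our knowledge, neither the threshold for arbitrary samples nor a singly exponential bound for random samples was known.

**Contributions.** All constants below are independent of $k$ and $d$.

1. We show that the worst-case ambiguity of the spectrum, given an $\varepsilon$-sampling, is a factor $\exp(\Theta(k\varepsilon^2/\rho^2))$.
2. We construct a symmetric graph Laplacian with nonnegative weights on an arbitrary cloud of $N$ points. It takes time $(Nd)^{O(1)}$ and is accurate once $\varepsilon$ is a small multiple of $\rho/\sqrt k$.
3. We prove that $2^{O(k)}$ uniform random points suffice for the same operator, and that $2^{\Omega(k)}$ are needed by any method. Dropping the statistical assumption therefore costs a superexponential factor.
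4. We prove a stability theorem for the spectrum of this operator that holds for arbitrary compactly supported measures.

The operator adds Gaussian noise to a point and then draws a guess of the original point from the posterior distribution. This Markov chain is not new. It is the proximal sampler [8, 20], it is a bistochastic kernel of the type introduced by Coifman and Hirn [9], and it is closely related to the operators used for log-concave measures in [17].

Our main idea is that this chain recovers the spectrum of a manifold even when its steps are a fixed fraction of the reach. At that scale curvature distorts volumes by a factor $e^{\Omega(k)}$. However, it changes the Poincaré constant of the posterior only slightly, and that constant controls the eigenvalues from both sides.

## 2 The Algorithm

### 2.1 Problem Definition

Throughout, $C$ and $c$ denote positive absolute constants, and $O(\cdot)$ hides only absolute constants. Manifolds are smooth, compact, connected and without boundary. The *reach* of $M\subset\mathbb R^d$ is its distance to its medial axis. A finite set $P\subset M$ is an *$\varepsilon$-sampling* if every point of $M$ is within distance $\varepsilon$ of $P$. We put $N=|P|$.

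Let $\omega_k$ be the volume of the unit $k$-ball. For $A\ge1$, let $\mathcal M(k,\rho,A)$ be the class of $k$-manifolds, in any $\mathbb R^d$, with reach at least $\rho$ and volume at most $\omega_k(A\rho)^k$. For example, $S^k$ and $S^1\times S^{k-1}$ belong to $\mathcal M(k,1,4)$. The eigenvalues of $-\Delta_M$ are $0=\lambda_0(M)<\lambda_1(M)\le\cdots$.

Fix an accuracy $0<\delta\le c$ and a bandwidth $\sigma$ with
$$\sigma\le \frac{c\,\delta\rho}{\sqrt{k\log(2A/\delta)}}. \tag{2.1}$$
We seek a graph Laplacian $L$ on $P$ such that
$$\left|\frac{\lambda_j(L)}{\lambda_j(M)}-1\right|\le C\delta\qquad\text{for all } j\ge1 \text{ with } \lambda_j(M)\le \delta/\sigma^2. \tag{2.2}$$
The error is relative, even for exponentially small eigenvalues. The range always includes $j=1$, since $\lambda_1(M)\le k/\rho^2$ by Reilly's inequality [24].

**Theorem 2.1** *Let $M\in\mathcal M(k,\rho,A)$, let $\sigma$ satisfy (2.1), and let $P$ be any $\varepsilon$-sampling of $M$ with $\varepsilon\le\delta\sigma$. Algorithm DenoiseLaplace runs in time $(Nd)^{O(1)}$, and its output satisfies (2.2) with probability at least $1-1/N$.*

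Taking $\sigma=\varepsilon/\delta$, we see that $\varepsilon\le c\delta^2\rho/\sqrt{k\log(2A/\delta)}$ suffices.

**Theorem 2.2** *Let $M\in\mathcal M(k,\rho,A)$ and let $\sigma$ equal the right side of (2.1). Draw $N\ge(2A/\delta)^{Ck}$ independent uniform points from $M$, and let an adversary move each of them by at most $\delta\sigma$. With probability at least $1-2N^{-1/4}$, step S3 of the algorithm, run with equal weights, returns a Laplacian satisfying (2.2).*

The next theorem shows that the dependence on $k$ in both results is optimal.

**Theorem 2.3**

*(a) Let $P$ be an $\varepsilon$-sampling of two manifolds of reach at least $\rho$, where $\varepsilon\le c\rho$. Then they have the same dimension $k$. Their volumes, and their $j$-th eigenvalues for every $j$, differ by a factor of at most $\exp(Ck\varepsilon^2/\rho^2)$.*

*(b) Let $k\ge2$ and let $P$ be any set of $N$ points of $M_0=S^1\times S^{k-1}$. There are a manifold $M_1\in\mathcal M(k,\frac12,16)$ and a $2$-bi-Lipschitz diffeomorphism $M_0\to M_1$ fixing every point of $P$, such that*
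$$\lambda_1(M_1)\le \exp(-ckN^{-2/k})\,\lambda_1(M_0).$$

*(c) For large $k$, there are two manifolds in $\mathcal M(k,\frac12,16)$ whose uniform measures are within $e^{-ck}$ in total variation, and whose values of $\lambda_1$ differ by a factor of at least $e^{ck}$.*

For small $\varepsilon$, the manifold $M_0$ has an $\varepsilon/2$-sampling with at most $(32/\varepsilon)^k$ points. This set is an $\varepsilon$-sampling of $M_1$, so (b) shows that (a) is sharp.

Now consider estimating $\lambda_1$ within a factor of two on $\mathcal M(k,\frac12,16)$. By Theorem 2.2 and (c), this takes $2^{\Theta(k)}$ uniform random points. In the geometric model, a net with $2^{O(k)}k^{k/2}$ points suffices by Theorem 2.1. By (b), no set of fewer than $(ck)^{k/2}$ points of $M_0$ suffices, however it is placed.

### 2.2 Construction of the Denoising Laplace Operator

Let $\mu$ be a compactly supported probability measure on $\mathbb R^d$. Let $X\sim\mu$ and $Y=X+\sigma G$, where $G$ is an independent standard Gaussian vector. Write $\gamma$ for the density of $\sigma G$ and $\psi=\mu*\gamma$ for the density of $Y$. The posterior law of $X$ given $Y=y$ is
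$$\mu_y(dx)=\frac{\gamma(y-x)}{\psi(y)}\,\mu(dx).$$
Define
$$Rf(y)=\int f\,d\mu_y,\qquad Kf(x)=\mathbb E\,Rf(x+\sigma G).$$
The map $R:L^2(\mu)\to L^2(\psi)$ is a Hilbert–Schmidt contraction, and $K=R^*R$. The *denoising Laplace operator* is $L=(I-K)/\sigma^2$. The quadratic form of $I-K$ is the least error with which $f(X)$ can be estimated from $Y$:
$$\mathcal E_{\mu,\sigma}(f)=\mathbb E\,\mathrm{Var}_{\mu_Y}(f)=\min_g\ \mathbb E\,|f(X)-g(Y)|^2. \tag{2.3}$$
Let $a_0(\mu,\sigma)\le a_1(\mu,\sigma)\le\cdots$ be its min-max values, with $a_j=1$ for $j\ge\dim L^2(\mu)$.

For a discrete measure $m=\sum_{p\in P}m_p\delta_p$, the operator is a graph Laplacian:
$$Lf(p)=\frac1{\sigma^2m_p}\sum_{q\in P}w_{pq}\,(f(p)-f(q)),\qquad w_{pq}=\mathbb E\,[m_Y(p)\,m_Y(q)]. \tag{2.4}$$
It remains to choose the weights $m_p$.

**Algorithm DenoiseLaplace$(P,\varepsilon,\rho,\sigma)$**

**S1: Dimension and tangent spaces.** Choose a maximal $\varepsilon$-separated subset $P'\subset P$. For each $p\in P'$, maximize $\operatorname{tr}Q$, up to an additive error $1/4$, over symmetric $d\times d$ matrices satisfying
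$$0\preceq Q\preceq I,\qquad (q-p)^TQ(q-p)\le(13\varepsilon^2/\rho)^2\quad\text{for } q\in P\cap B(p,5\varepsilon). \tag{2.5}$$
Let $\widehat T_p$ be the span of the eigenvectors of $Q$ with eigenvalue below $1/2$.

**S2: Vertex weights.** For each $p\in P'$, compute the volume of the convex body
$$C_p=\{v\in\widehat T_p:\ \|v\|\le3\varepsilon,\ \ v\cdot(q-p)\le\tfrac12\|q-p\|^2\ \text{ for } q\in P'\cap B(p,10\varepsilon)\}$$
with relative error $N^{-2}$. Assign every point of $P$ to a nearest point of $P'$, and share this volume equally among the points assigned to $p$. Normalize to obtain a probability measure $m$.

**S3: Edge weights.** Return the operator (2.4), with each expectation replaced by an average over the same $N^C$ independent draws of $Y$.

We count arithmetic operations and Gaussian draws. Step S1 is a semidefinite program. The body $C_p$ lies between concentric balls of radii $\varepsilon/2$ and $3\varepsilon$, so the randomized algorithm of Dyer, Frieze and Kannan [11] performs S2 in polynomial time, with failure probability at most $1/(2N)$. The total time is $(Nd)^{O(1)}$.

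## 3 Convergence of the Denoising Laplace Operator

We rescale so that $\rho=1$. Let $T_z$ be the tangent space of $M$ at $z$, and let $\mathrm{II}$ be the second fundamental form. We use the following standard facts.

**Lemma 3.1 ([6, 12, 23])**

*(i) A manifold has reach at least $r$ if and only if $\operatorname{dist}(z'-z,T_z)\le\|z'-z\|^2/(2r)$ for all its points $z,z'$.*

*If $M$ has reach at least $1$ and $z\in M$, then the following hold.*

*(ii) There is a smooth map $h_z:\{v\in T_z:\|v\|\le\frac14\}\to T_z^\perp$ with $\|h_z(v)\|\le\|v\|^2$ and $\|Dh_z(v)\|\le2\|v\|$. Its graph $\{z+v+h_z(v)\}$ lies in $M$ and contains $M\cap B(z,\frac14)$.*

*(iii) We have $\|\mathrm{II}(v,v)\|\le\|v\|^2$, and $M\cap B(z,r)$ is connected for $r<1$.*

The Gauss equation gives $\mathrm{Ric}\ge-2k$. By (ii), for $s\le1/4$,
$$\omega_k(s/2)^k\le\operatorname{vol}(M\cap B(z,s))\le\omega_k(2s)^k. \tag{3.1}$$
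In particular, an $s$-separated subset of $M$ has at most $(4A/s)^k$ points.

### 3.1 Tangent Spaces and Weights

Let $P$ be an $\varepsilon$-sampling with $\varepsilon\le c$. We first check that S1 loses no factor of $k$ in the angle.

**Lemma 3.2** *If $Q$ satisfies (2.5), then $\|Q^{1/2}v\|\le13\varepsilon$ for every unit vector $v\in T_p$. If also $k\varepsilon^2\le c$, then $\dim\widehat T_p=k$ and the largest angle between $T_p$ and $\widehat T_p$ is $O(\varepsilon)$.*

*Proof:* Let the unit vector $v\in T_p$ attain the maximum $\alpha$ of $\|Q^{1/2}v\|$. Choose $q\in P$ within $\varepsilon$ of $p+3\varepsilon v+h_p(3\varepsilon v)$. Then $\|q-p\|\le5\varepsilon$. The tangential part of $q-p$ is within $\varepsilon$ of $3\varepsilon v$, and its normal part has length at most $13\varepsilon^2$. Hence
$$3\varepsilon\alpha\le\|Q^{1/2}(q-p)\|+13\varepsilon^2+\varepsilon\alpha\le 26\varepsilon^2+\varepsilon\alpha,$$
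so $\alpha\le13\varepsilon$.

The projection onto $T_p^\perp$ satisfies (2.5). Therefore the matrix found in S1 has $\operatorname{tr}Q\ge d-k-1/4$, and the compression of $I-Q$ to $T_p^\perp$ has trace at most $1/4+k\alpha^2<1/3$. As a quadratic form, $Q$ thus exceeds $2/3$ on $T_p^\perp$ and is at most $\alpha^2$ on $T_p$. So it has exactly $k$ eigenvalues below $1/2$. Finally, $\operatorname{dist}(v,\widehat T_p)^2\le2v^TQv\le2\alpha^2$ for unit $v\in T_p$. ∎

For $p\in P'$, let $V_p$ be the set of points of $M$ for which $p$ is a nearest point of $P'$. Then $V_p\subset B(p,2\varepsilon)$. The relevant bisectors are transversal to $M$, so these cells overlap in measure zero.

**Lemma 3.3** *If $k\varepsilon^2\le c$, then $\operatorname{vol}(C_p)=e^{O(k\varepsilon^2)}\operatorname{vol}(V_p)$.*

*Proof:* By Lemmas 3.1 and 3.2, within distance $20\varepsilon$ of $p$ the manifold is a graph $p+v+\hat h(v)$ over $\widehat T_p$, with $\|D\hat h\|=O(\varepsilon)$ and $\|\hat h\|=O(\varepsilon^2)$. Let $\|v\|\le3\varepsilon$ and $x=p+v+\hat h(v)$. A point of $P'$ outside $B(p,10\varepsilon)$ is farther from $x$ than $p$ is. For any other $q\in P'\setminus\{p\}$,
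$$(x-p)\cdot(q-p)=v\cdot(q-p)+O(\varepsilon^4),$$
and the error is $O(\varepsilon^2)\|q-p\|^2$ because $\|q-p\|\ge\varepsilon$. So the projection of $V_p-p$ to $\widehat T_p$ lies between $(1-C\varepsilon^2)C_p$ and $(1+C\varepsilon^2)C_p$. The Jacobian of the graph lies between $1$ and $(1+C\varepsilon^2)^k$. ∎

### 3.2 Stability

The next theorem involves no manifold. It says that a displacement of the points can be traded for a slightly larger bandwidth. The Gaussian inequality in its proof is the flat case of Wang's Harnack inequality [25]. The same trade between shifts and noise is used for Rényi divergences in [13].

**Theorem 3.4** *Let $\mu,\nu$ be compactly supported probability measures on $\mathbb R^d$, and let $j\ge0$.*

*(i) If $e^{-b}\mu\le\nu\le e^b\mu$, then $a_j(\nu,\sigma)\le e^{2b}a_j(\mu,\sigma)$.*

*(ii) If there is a coupling $X\sim\mu$, $X'\sim\nu$ with $\|X-X'\|\le\eta$, then for every $s>0$,*
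$$a_j(\nu,\sigma)\le e^{\eta^2/s^2}\,a_j\big(\mu,\sqrt{\sigma^2+s^2}\big).$$

*Proof:* Part (i) follows from the last expression in (2.3) and the min-max principle.

For (ii), consider functions $F$ of the pair $(X,X')$ and the form
$$\mathcal E'(F)=\min_g\mathbb E\,|F-g(X'+\sigma G)|^2.$$
Its operator is the direct sum of $I-K$ for $\nu$, acting on functions of $X'$, and the identity on their orthogonal complement. So its min-max values are the numbers $a_j(\nu,\sigma)$.

Let $G'$ be another independent standard Gaussian. For a function $\varphi$ and a vector $a$, a change of variables and Cauchy–Schwarz give
$$\big(\mathbb E\varphi(a+sG')\big)^2=\Big(\mathbb E\,\varphi(sG')\,e^{a\cdot G'/s-\|a\|^2/2s^2}\Big)^2\le e^{\|a\|^2/s^2}\,\mathbb E\varphi(sG')^2 .$$
Given $f\in L^2(\mu)$, let $g$ be its optimal estimator at bandwidth $\sqrt{\sigma^2+s^2}$, and put $g_1(y)=\mathbb Eg(y+sG')$. For fixed $(X,X',G)$, apply the inequality with $a=X'-X$ and $\varphi(v)=f(X)-g(X+\sigma G+v)$. Taking expectations,
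$$\mathcal E'(f(X))\le\mathbb E\,|f(X)-g_1(X'+\sigma G)|^2\le e^{\eta^2/s^2}\,\mathcal E_{\mu,\sqrt{\sigma^2+s^2}}(f).$$
The map $f\mapsto f(X)$ is an isometry, so the min-max principle finishes the proof. ∎

### 3.3 Denoising on M

From now on $\mu$ is the uniform probability measure on $M\in\mathcal M(k,1,A)$, and $\lambda_j=\lambda_j(M)$. Put
$$H=\frac{\delta^2}{\sigma^2},\qquad \Lambda=\Big(\frac{4A}{\sigma\sqrt k}\Big)^k,$$
and assume that
$$H\ge C_0\,k\log(2A/\delta) \tag{3.2}$$
for a large absolute constant $C_0$. The other constants in this subsection do not depend on $C_0$. Note that $\Lambda\ge(4A/\delta)^k$, $\Lambda\ge1/\sigma$ and $2k\sigma^2\le\delta$.

We begin with crude bounds, which serve only to dispose of rare events. Write $\ell(x,y)=\gamma(y-x)/\psi(y)$.

**Lemma 3.5**

*(a) $\operatorname{diam}M\le\Lambda^C$ and $\lambda_1\ge(2A)^{-Ck}$.*

*(b) For every $x\in M$, $\int\ell(x,y)^4\psi(y)\,dy\le\Lambda^C$. Consequently $\|Kf\|_\infty\le\Lambda^C\|f\|_2$.*

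*(c) If $f$ is a combination of Laplace eigenfunctions with eigenvalues at most $\sigma^{-2}$, then $\|f\|_\infty+\|\nabla f\|_\infty\le\Lambda^C\|f\|_2$.*

*Proof:* (a) Let $Z$ be a maximal $1/50$-separated subset of $M$, so $|Z|\le(200A)^k$. Join points of $Z$ at distance at most $1/25$. This graph is connected, which bounds the diameter.

Let $U_z$ be the graph of $h_z$, let $f_z$ be the mean of $f$ on $U_z$, and put $\mathcal D=\int_M\|\nabla f\|^2d\mu$. Since $U_z$ is $2$-bi-Lipschitz to a Euclidean ball, $\int_{U_z}|f-f_z|^2d\mu\le C^k\mathcal D$. For adjacent $z,z'$, the set $U_z\cap U_{z'}$ contains $M\cap B(z,1/5)$, whose measure is at least $(10A)^{-k}$. Hence $|f_z-f_{z'}|^2\le(CA)^k\mathcal D$. Summing along paths gives $\mathrm{Var}_\mu f\le|Z|^3(CA)^k\mathcal D$.

(b) Let $B=B(x,\sigma\sqrt k)$, so that $\mu(B)\ge1/\Lambda$ by (3.1). We have $\psi(y)\ge\int_B\gamma(y-x')\,d\mu(x')$. By the convexity of $t^{-3}$, the integral in (b) is at most
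$$\mu(B)^{-3}\sup_{x'\in B}\int\frac{\gamma(y-x)^4}{\gamma(y-x')^3}\,dy=\mu(B)^{-3}e^{6k}.$$
The second assertion follows from $Kf(x)=\int\ell(x,y)Rf(y)\psi(y)\,dy$ and Cauchy–Schwarz.

(c) Let $t=\sigma^2$. Since $\mathrm{Ric}\ge-2k$, Wang's inequality [25] states that for $u\ge0$,
$$\big(e^{t\Delta}u(x)\big)^2\le \exp\Big(\frac{2k\,d_M(x,x')^2}{1-e^{-4kt}}\Big)\,e^{t\Delta}(u^2)(x').$$
For $x'\in M\cap B$ the exponent is $O(k)$. Averaging over these $x'$ gives $\|e^{t\Delta}u\|_\infty\le\Lambda^C\|u\|_2$.

Write $f=e^{t\Delta}g$, where $\|g\|_2\le e\|f\|_2$ and $\|\nabla g\|_2\le e\|f\|_2/\sigma$. Apply the last bound to $|g|$ and to $\|\nabla g\|$, and use the Bakry–Émery estimate $\|\nabla f\|\le e^{2kt}e^{t\Delta}\|\nabla g\|$ [3]. ∎

Call a quantity *negligible* if it is at most $\Lambda^Ce^{-cH}$. We have
$$\log\Lambda=k\log(4A/\delta)+\tfrac k2\log(H/k),$$
which is an arbitrarily small fraction of $H$ when $C_0$ is large. By Lemma 3.5(a), we can choose $C_0$ so that each of the finitely many negligible quantities below is at most $\delta\sigma^2\min(1,\lambda_1)$.

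We now come to the main lemma. The posterior has density proportional to $e^{-U/\sigma^2}$, where $U(z)=\|z-y\|^2/2$, and we would like $U$ to be convex along $M$. But $Y$ can be at distance about $\sigma\sqrt d$ from $M$, far beyond the reach, and $U$ need not be convex even near $X$. We show instead that $U$ nearly touches a convex envelope at almost every nearby point.

**Lemma 3.6** *For all $y$ outside a set of negligible $\psi$-measure, there is a probability measure $\nu_y$ on $M$, at negligible total variation distance from $\mu_y$, such that every Lipschitz function $f$ satisfies*
$$\mathrm{Var}_{\nu_y}(f)\le(1+C\delta)\,\sigma^2\int\|\nabla f\|^2\,d\nu_y. \tag{3.3}$$

*Proof:* **Regular points.** For $z\in M$, write $y-z=w_z+n_z$ with $w_z\in T_z$ and $n_z\perp T_z$. Say that $z$ is *regular for $y$* if $\|w_z\|\le\delta$ and
$$n_z\cdot(z'-z)\le\delta\|z'-z\|^2+e^{-H}\qquad\text{for all } z'\in M\cap B(z,\tfrac14). \tag{3.4}$$
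We claim that, for an absolute constant $0<c_1<1$,
$$\Pr[z\text{ is not regular for }x+\sigma G]\le Ce^{-c_1H}\qquad\text{whenever }\|x-z\|\le\delta/2. \tag{3.5}$$

Here $y-z=(x-z)+\sigma G$. The first summand contributes at most $\delta/2$ to $\|w_z\|$ and at most $\delta\|z'-z\|^2/4$ to the left side of (3.4). Since $k\le H/C_0$, the tangential part of $\sigma G$ is longer than $\delta/2$ with probability at most $e^{-cH}$.

For the normal part, define for $i\ge2$
$$\Xi_i=\sup\{G\cdot h_z(v):\|v\|\le2^{-i}\}.$$
On this ball $h_z$ is $2^{1-i}$-Lipschitz and bounded by $4^{-i}$. The Sudakov–Fernique inequality gives $\mathbb E\,\Xi_i\le2\cdot4^{-i}\sqrt k$. Gaussian concentration then gives $\Pr[\Xi_i>4^{-i}(2\sqrt k+u)]\le e^{-u^2/2}$; see [2] for both facts. Take $u=\sqrt{\max(H,i)}/16$ and sum over $i$. Except with probability $Ce^{-cH}$,
$$\Xi_i\le\tfrac18\,4^{-i}\sqrt{\max(H,i)}\qquad\text{for all } i\ge2 .$$
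Let $z'=z+v+h_z(v)$ with $2^{-i-1}<\|v\|\le2^{-i}$. If $i\le H$, then $\sigma G\cdot h_z(v)\le\delta\|v\|^2/2$. If $i>H$, then $\sigma G\cdot h_z(v)\le e^{-H}$. This proves (3.5).

**Localization.** Put $r=c_1\delta/16$, and fix a maximal $r/4$-separated set $Z\subset M$. It has at most $\Lambda^C$ points. Let $\hat x(y)$ be a point of $Z$ nearest to $y$, let $\Omega_y=M\cap B(\hat x(y),r)$, and let $S_y$ be the set of points of $\Omega_y$ that are regular for $y$.

Some $z_0\in Z$ is within $r/4$ of $X$. If $z\in Z$ and $\|z-X\|>r$, the bisector of $z$ and $z_0$ is at distance at least $3r/8$ from $X$. So $\hat x(Y)=z$ has probability at most $e^{-cH}$ given $X$. It follows that $\Pr[X\notin\Omega_Y]$ is negligible.

By (3.5) with $z=x$, the quantity $\mathbb E\,\mu_Y(M\setminus S_Y)=\Pr[X\notin S_Y]$ is negligible as well. If $X\in\Omega_Y$, then $\Omega_Y\subset B(X,2r)$. So (3.5) and Fubini's theorem give
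$$\mathbb E\big[\mathbf 1_{X\in\Omega_Y}\,\mu(\Omega_Y\setminus S_Y)\big]\le Ce^{-c_1H}.$$
By Markov's inequality, for all $y$ outside a set of negligible measure,
$$\mu_y(M\setminus S_y)\text{ is negligible},\qquad \mu(\Omega_y\setminus S_y)\le e^{-c_1H/2}. \tag{3.6}$$
Fix such a $y$, and drop the subscripts from $\Omega_y$ and $S_y$.

**The envelope.** For $z\in S$, define a quadratic function on $\mathbb R^d$ by
$$q_z(z')=U(z)-w_z\cdot(z'-z)+(\tfrac12-\delta)\|z'-z\|^2,$$
and let $\widetilde U=\sup_{z\in S}q_z$. By (3.4), $q_z\le U+e^{-H}$ on $\Omega$. Also $q_z(z)=U(z)$. Hence
$$U\le\widetilde U\le U+e^{-H}\quad\text{on } S. \tag{3.7}$$
Let $\nu_y$ be the probability measure proportional to $e^{-\widetilde U/\sigma^2}\mu|_\Omega$.

On $B(\hat x(y),r)$, every $q_z$ has gradient of length at most $2\delta$. So $\widetilde U/\sigma^2$ varies on $\Omega$ by at most $4\delta r/\sigma^2=c_1H/4$. By (3.6),
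$$\nu_y(\Omega\setminus S)\le e^{c_1H/4}\,e^{-c_1H/2}/\mu(\Omega),$$
which is negligible by (3.1). Thus both $\mu_y$ and $\nu_y$ have negligible mass outside $S$. By (3.7), their conditional laws on $S$ have density ratio between $\exp(-e^{-H}/\sigma^2)$ and $\exp(e^{-H}/\sigma^2)$. Their total variation distance is therefore negligible.

**The Poincaré inequality.** The Hessian of $q_z$ along $M$ is its ambient Hessian plus $\nabla q_z\cdot\mathrm{II}$. On $\Omega$ it is at least $1-4\delta$. The set $\Omega$ is connected, and its boundary is smooth and convex, since it is a regular level set of $\|\cdot-\hat x(y)\|^2$, whose Hessian along $M$ is positive there.

On a compact connected manifold with convex boundary, the condition $\mathrm{Ric}+\mathrm{Hess}\,V\ge\kappa>0$ implies that the measure $e^{-V}\mathrm{vol}$ has Poincaré constant at most $1/\kappa$ [18]. The function $\widetilde U$ is a uniform limit on $\Omega$ of smooth functions $\beta^{-1}\log\sum_ie^{\beta q_{z_i}}$, with finite sums. These also have Hessian at least $1-4\delta$. We apply the criterion to them with
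$$\kappa=(1-4\delta)/\sigma^2-2k\ge(1-5\delta)/\sigma^2$$
and pass to the limit. This gives (3.3). ∎

This one inequality bounds the eigenvalues in both directions.

**Theorem 3.7** *Assume (3.2). If $j\ge1$ and $\sigma^2\lambda_j\le2\delta$, then $a_j(\mu,\sigma)=(1+O(\delta))\,\sigma^2\lambda_j$.*

*Proof:* Write $a_j=a_j(\mu,\sigma)$. Let $f$ be a unit vector in the span of the first $j+1$ Laplace eigenfunctions. By Lemma 3.5(c), exchanging $\mu_y$ and $\nu_y$ in (3.3) causes a negligible error, and so do the exceptional values of $y$. Since $\mathbb E\mu_Y=\mu$,
$$\mathcal E_{\mu,\sigma}(f)\le(1+C\delta)\,\sigma^2\int\|\nabla f\|^2d\mu+\text{negligible}.$$
Hence $a_j\le(1+C\delta)\sigma^2\lambda_j$. In particular $a_j\le C\delta\le1/2$.

Conversely, let $f$ be a unit vector in the span of the first $j+1$ eigenfunctions of $I-K$. Then $f=Kg$ with $\|g\|_2\le2$, so $\|f\|_\infty\le\Lambda^C$ by Lemma 3.5(b). For a unit vector $e\in\mathbb R^d$, differentiation gives
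$$e\cdot\nabla Rf(y)=\sigma^{-2}\,\mathrm{Cov}_{\mu_y}\big(f(x),\,e\cdot x\big).$$
The function $e\cdot x$ is $1$-Lipschitz and varies by at most $\Lambda^C$ on $M$. For nonexceptional $y$, Lemma 3.6 therefore gives $\mathrm{Var}_{\mu_y}(e\cdot x)\le(1+C\delta)\sigma^2$ for all $e$. By Cauchy–Schwarz,
$$\|\nabla Rf(y)\|^2\le(1+C\delta)\,\sigma^{-2}\,\mathrm{Var}_{\mu_y}(f).$$
For exceptional $y$, the left side is at most $\Lambda^C$.

The ambient gradient of $Kf$ at $x$ is $\mathbb E\nabla Rf(x+\sigma G)$, and its gradient along $M$ is no longer. By Jensen's inequality,
$$\sigma^2\int\|\nabla_M Kf\|^2d\mu\le\sigma^2\,\mathbb E\|\nabla Rf(Y)\|^2\le(1+C\delta)\,a_j+\text{negligible}.$$
Also $\|Kf\|_2\ge1-a_j\ge1-C\delta$. The functions $Kf$ span a space of dimension $j+1$, so the min-max principle gives $\sigma^2\lambda_j\le(1+C\delta)a_j$. ∎

### 3.4 Proofs of Theorems 2.1 and 2.2

Put $\sigma_\pm=\sigma\sqrt{1\pm\delta}$. Choose the constant in (2.1) so that (3.2) holds for both bandwidths. If $\nu$ and $\nu'$ can be coupled within distance $3\delta\sigma$, then Theorem 3.4(ii) with $s^2=\delta\sigma^2$ gives
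$$e^{-9\delta}a_j(\nu,\sigma_-)\le a_j(\nu',\sigma)\le e^{9\delta}a_j(\nu,\sigma_+). \tag{3.8}$$

We first account for the averaging in S3. By Hoeffding's inequality, for any fixed exponent $C'$, polynomially many draws estimate all the $w_{pq}$ within $\zeta=N^{-C'}$, with failure probability at most $1/(2N)$. This changes the form $\frac12\sum w_{pq}(f(p)-f(q))^2$ by at most $2\zeta N\sum f(p)^2$. So it changes each $a_j$ by at most $2\zeta N/\min_pm_p$. This is harmless provided that
$$\min_p m_p\ge N^{-C}\qquad\text{and}\qquad\delta\sigma^2\lambda_1\ge N^{-C}. \tag{3.9}$$

**Proof of Theorem 2.1.** By (3.1),
$$\omega_k8^{-k}\le\operatorname{vol}M\le N\omega_k(2\varepsilon)^k.$$
Hence $N\ge2^k$ and $\varepsilon\ge1/(16N)$, and Lemma 3.5(a) applies with $A=N^{1/k}$. Moreover $\delta,\sigma\ge\varepsilon$, and the volumes of the bodies $C_p$ differ by a factor of at most $6^k$. This proves (3.9).

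Let $m'$ be the measure that S2 would produce from the true volumes $\operatorname{vol}(V_p)$. It can be coupled with $\mu$ within distance $3\varepsilon\le3\delta\sigma$. By (3.8) and Theorem 3.7, $a_j(m',\sigma)=(1+O(\delta))\sigma^2\lambda_j$ in the range of (2.2).

Since $k\varepsilon^2\le k\sigma^2\le\delta$, Lemma 3.3 shows that $m$ and $m'$ agree within a factor $e^{O(\delta)}$. Theorem 3.4(i) completes the proof. ∎

For random samples, an additive estimate is enough, because $\lambda_1$ is at worst singly exponentially small.

**Lemma 3.8** *Assume (3.2), and let $\mu_N$ be the empirical measure of independent points $X_1,\dots,X_N\sim\mu$. With probability at least $1-\frac12N^{-1/4}$,*
$$\sup_j|a_j(\mu_N,\sigma)-a_j(\mu,\sigma)|\le\Lambda^CN^{-1/4}.$$

*Proof:* Let $\hat\psi=\mu_N*\gamma$. In $L^2(\mathbb R^d)$, define
$$\phi_x=\gamma(\cdot-x)/\sqrt\psi,\qquad\hat\phi_x=\gamma(\cdot-x)/\sqrt{\hat\psi}.$$
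The kernel of $K$ with respect to $\mu$ is $\langle\phi_x,\phi_{x'}\rangle$. So the numbers $1-a_j(\mu,\sigma)$ are the eigenvalues of $\Sigma=\mathbb E\,\phi_X\otimes\phi_X$, in decreasing order. Likewise, the numbers $1-a_j(\mu_N,\sigma)$ are those of $\widehat\Sigma=\frac1N\sum_i\hat\phi_{X_i}\otimes\hat\phi_{X_i}$.

We compare both operators with $\Sigma_N=\frac1N\sum_i\phi_{X_i}\otimes\phi_{X_i}$. By independence and Lemma 3.5(b),
$$\mathbb E\|\Sigma_N-\Sigma\|_{HS}^2\le\mathbb E\|\phi_X\|^4/N\le\Lambda^C/N .$$
The square roots of the eigenvalues of $\Sigma_N$ and $\widehat\Sigma$ are the singular values of the maps with columns $\phi_{X_i}/\sqrt N$ and $\hat\phi_{X_i}/\sqrt N$. They differ by at most $W$, where $W^2=\frac1N\sum_i\|\phi_{X_i}-\hat\phi_{X_i}\|^2$.

Write $\ell_i=\ell(X_i,\cdot)$ and $\bar\ell=\frac1N\sum_i\ell_i=\hat\psi/\psi$. Then
$$W^2=\int\Big(\frac1N\sum_i\ell_i^2\Big)\big(1-\bar\ell^{-1/2}\big)^2\psi\le\int\big(\max_i\ell_i\big)\,(\bar\ell-1)^2\,\psi .$$
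For each $y$, the variables $\ell_i(y)$ are independent with mean one. Lemma 3.5(b) gives
$$\mathbb E\int(\bar\ell-1)^4\psi\le\Lambda^CN^{-2},\qquad\mathbb E\int\max_i\ell_i^4\,\psi\le\Lambda^CN.$$
By Hölder's inequality, $\mathbb EW^2\le\Lambda^CN^{-3/4}$. Markov's inequality now shows that both $W$ and $\|\Sigma_N-\Sigma\|_{HS}$ are at most $\Lambda^CN^{-1/4}$ with the stated probability. The lemma follows, since $\|\widehat\Sigma\|\le1$. ∎

**Proof of Theorem 2.2.** For both bandwidths $\sigma_\pm$ we have $\Lambda\le(2A/\delta)^{Ck}$ and $\delta\sigma^2\lambda_1\ge\Lambda^{-C}$. If the constant in the lower bound on $N$ is large enough, then (3.9) holds and the error in Lemma 3.8 is at most $\delta\sigma^2\lambda_1$.

By Theorem 3.7, with probability at least $1-N^{-1/4}$ we have $a_j(\mu_N,\sigma_\pm)=(1+O(\delta))\sigma^2\lambda_j$ throughout the range of (2.2). Apply (3.8) with $\nu=\mu_N$ and with $\nu'$ the empirical measure of the displaced points. ∎

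## 4 Optimality

In this section we prove Theorem 2.3.

**Proof of (a).** Rescale so that $\rho=1$, and call the manifolds $M$ and $M'$. At any $p\in P$, the projection onto the normal space of $M'$ satisfies (2.5). By the first part of Lemma 3.2, every unit vector of $T_pM$ is within $13\varepsilon$ of $T_pM'$. The same holds with the roles exchanged. So the dimensions agree, and the two spaces make an angle $O(\varepsilon)$.

Let $x'\in M'$, and choose $p\in P$ within $\varepsilon$ of it. By Lemma 3.1, $x'$ is within $O(\varepsilon^2)$ of $p+T_pM$, and hence of $M$. Let $x=\pi(x')$ be its nearest point on $M$. The spaces $T_xM$ and $T_{x'}M'$ make an angle $O(\varepsilon)$.

The derivative of $\pi$ at $x'$ is the orthogonal projection onto $T_xM$, followed by $(I-(x'-x)\cdot\mathrm{II})^{-1}$. On $T_{x'}M'$, its singular values are therefore $1+O(\varepsilon^2)$. Thus $\pi:M'\to M$ is a covering map.

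If $\pi(x')=p\in P$ and $x'\ne p$, then $x'-p$ is a chord of $M'$ of length $O(\varepsilon^2)$ that is orthogonal to $T_pM$. This contradicts Lemma 3.1(i), so the covering has one sheet. It changes lengths by a factor $1+O(\varepsilon^2)$ and volumes by a factor $e^{O(k\varepsilon^2)}$. The min-max principle gives the claim. ∎

Perturbations that vanish on the sample are a standard source of lower bounds; see [1]. In high dimension, such a perturbation can keep its full height $\varepsilon^2$ on all but an exponentially small part of the manifold. Moving a sphere by this much changes its volume by a factor $e^{\Theta(k\varepsilon^2)}$. We use this to hide two bottlenecks.

**Proof of (b).** Let $D$ be a large absolute constant, and put
$$s=N^{-1/k}/D,\qquad\eta=s^2/D,\qquad b=(k-1)\eta .$$
The implied constants below do not depend on $D$.

The Lasry–Lions regularization [19] approximates any bounded $1$-Lipschitz function on a Hilbert space, within $s/10$, by a $1$-Lipschitz function whose gradient is $O(1/s)$-Lipschitz. Apply it to $\min(1,\operatorname{dist}(\cdot,P))$, mollify, and compose with a cutoff on the real line. We obtain a smooth function $\chi:\mathbb R^{k+2}\to[0,1]$ that vanishes on $P$ and equals $1$ at distance at least $s$ from $P$. It satisfies $\|\nabla\chi\|=O(1/s)$ and $\|D^2\chi\|=O(1/s^2)$ in operator norm.

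On the ball of radius $2$ in $\mathbb R^2\times\mathbb R^k$, define
$$\Phi(\xi,w)=(\xi,e^{u}w),\qquad u=\eta\,\chi(\xi,w)\,(\xi_1^2-\xi_2^2), \tag{4.1}$$
and let $M_1=\Phi(M_0)$. The map $\Phi$ fixes $P$, and $\|D\Phi-I\|$ and $\|D^2\Phi\|$ are $O(1/D)$. So $\Phi$ is $2$-bi-Lipschitz. For $x,x'\in M_0$, Taylor's formula gives
$$\operatorname{dist}\big(\Phi(x')-\Phi(x),\,D\Phi_x(T_xM_0)\big)\le\tfrac12(1+O(1/D))\,\|\Phi(x')-\Phi(x)\|^2 .$$
By Lemma 3.1(i), $M_1$ has reach at least $1/2$. Its volume is at most $8^k\omega_k$, so $M_1\in\mathcal M(k,\frac12,16)$.

Write $\xi=(\cos\theta,\sin\theta)$. The metric of $M_1$ is $d\theta^2+e^{2u}g_{S^{k-1}}+(de^u)^2$. Hence a function $f(\theta)$ has gradient at most $|f'(\theta)|$ on $M_1$, and the Jacobian of $\Phi|_{M_0}$ is
$$J=e^{(k-1)u}\big(1+O(\|\nabla u\|^2)\big).$$
At distance at least $s$ from $P$, we have $J=e^{b\cos2\theta}(1+O(\eta^2))$. Elsewhere, $|J-e^{b\cos2\theta}|=O(be^b)$. By (3.1), the latter region is at most a fraction $N(2s)^k=(2/D)^k$ of $M_0$. Since $b\le k/D^3$, every bounded $F(\theta)\ge0$ satisfies
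$$\frac1{\operatorname{vol}M_0}\int_{M_1}F=(1+O(\eta^2))\int_0^{2\pi}F\,e^{b\cos2\theta}\,\frac{d\theta}{2\pi}+O\Big(\frac{be^{-b}}D\Big)\|F\|_\infty . \tag{4.2}$$

We use test functions with $|f|\le1$ and $f(\theta+\pi)=-f(\theta)$. They have mean zero for the weight $e^{b\cos2\theta}$. To bound the Rayleigh quotient, we apply (4.2) to $f'^2$ and to $(f-\bar f)^2$, where $\bar f$ is the mean of $f$ on $M_1$.

First let $f$ be $2\cos\theta$ truncated to $[-1,1]$. Its derivative is supported where $\cos2\theta\le-1/2$, and $f^2=1$ where $\cos2\theta\ge0$. So $\lambda_1(M_1)\le Ce^{-b/2}$. This is at most $e^{-b/4}$ once $b$ exceeds an absolute constant $b_0$.

For $b\le b_0$, take $f=\cos\theta$. Let $\tau(b)$ be the mean of $\cos2\theta$ for the weight $e^{b\cos2\theta}$. Then $\tau(0)=0$, and $\tau'$ is the corresponding variance, so $\tau(b)\ge cb$ on $[0,b_0]$. As $\eta^2\le b/D$,
$$\lambda_1(M_1)\le\frac{1-\tau(b)}{1+\tau(b)}\,\big(1+O(b/D)\big)\le e^{-cb}$$
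when $D$ is large. Finally, $\lambda_1(M_0)=1$ and $b\ge kN^{-2/k}/(2D^3)$. ∎

**Proof of (c).** Fix a smooth function $\alpha_1:S^1\to[-1,0]$ that vanishes near $\theta=0$ and $\theta=\pi$ and equals $-1$ on two arcs around $\pm\pi/2$. Fix a smooth $\alpha_2\le\alpha_1$ that agrees with $\alpha_1$ outside these arcs and equals $-3$ on a smaller arc inside each. Extend both functions smoothly to $\mathbb R^2$.

Use (4.1) with $u=\eta\alpha_i(\xi)$, where $\eta$ is now a small absolute constant. As before, we obtain $M_1,M_2\in\mathcal M(k,\frac12,16)$. Their Jacobians are within constant factors of $e^{b\alpha_i}$, where $b=(k-1)\eta$.

The two manifolds coincide outside the necks over the two arcs, and the necks have probability $O(e^{-b})$ in each. This bounds the total variation distance. Comparison with $M_0$ gives $\lambda_1(M_1)\ge ce^{-b}$. A function of $\theta$ that passes between $1$ and $-1$ on the smaller arcs gives $\lambda_1(M_2)\le Ce^{-3b}$. ∎

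## 5 Discussion

The length $\rho/\sqrt k$ governs the spectrum in both sampling models. An arbitrary point cloud has to resolve it as a distance. A random point cloud only has to resolve Gaussian noise of that size in each coordinate, and such noise moves a point along the manifold by a fixed fraction of the reach. This accounts for the factor $k^{k/2}$ between the two sample complexities.

Our algorithm attains the threshold, but not the best accuracy below it. Up to a logarithm, its error is $(\varepsilon\sqrt k/\rho)^{1/2}$, whereas the data determine the spectrum to within $O(k\varepsilon^2/\rho^2)$. Its sampling condition also contains a factor $\sqrt{\log(2A/\delta)}$ that is absent from Theorem 2.3(a). We have not tried to optimize the exponents in the running time or in Theorem 2.2.

Finally, Theorem 2.2 uses the uniformity of the sample. We do not know whether $2^{O(k)}$ independent points still suffice when their density is unknown but lies within a constant factor of uniform.
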